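# Parameter expansion can delay EM: The limits of PX-EM dominance

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The PX-EM algorithm never has a worse global rate of convergence than its parent EM algorithm. We ask how far this dominance extends to the loglikelihoods attained after finitely many iterations from a common starting value. For the iterations linearised at a regular maximum, we find the exact worst case over all expansions, for every model, starting direction and iteration; one auxiliary parameter suffices to attain it. If PX-EM must reach relative tolerance $\varepsilon$ and EM a fixed fraction of $\varepsilon$, the largest ratio of their iteration counts is asymptotic to an explicit multiple of $1/\{\varepsilon\log(1/\varepsilon)\}$. Up to closure, an inequality between generating functions is the only constraint linking the two linearised convergence curves.

The delay also occurs, without linearisation, in standard implementations. We construct Cauchy and probit samples of size $N$, and starting values, for which EM comes within one unit of the maximum loglikelihood in $O(\log N)$ iterations, whereas PX-EM needs at least of order $N$ and $N/\log^2N$ iterations respectively. For probit regression started at zero, a global upper bound shows that this delay is the worst possible up to logarithmic factors.

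*Some key words:* Data augmentation; EM algorithm; Operator monotone function; Parameter expansion; Probit regression; Rate of convergence; $t$ distribution.

## 1. INTRODUCTION

Liu, Rubin & Wu (1998) accelerate the EM algorithm (Dempster, Laird & Rubin, 1977) by fitting, in the M step, auxiliary parameters that the observed data do not identify. Their Theorem 2 states that the resulting PX-EM algorithm has a global rate of convergence at least as good as that of its parent. On this basis they recommend the largest expansion whose cost is negligible. Reviews are given by Lewandowski, Liu & Vander Wiel (2010) and van Dyk & Meng (2010). For the stochastic version (Liu & Wu, 1999), dominance is known for operator norms and asymptotic variances (Hobert & Marchev, 2008) and, for trace-class chains, eigenvalue by eigenvalue (Khare & Hobert, 2011). Finite-iteration bounds for a single EM algorithm are also available, e.g. Kunstner, Kumar & Schmidt (2021).

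These results do not say whether a user who replaces EM by PX-EM, keeping the starting value, will reach a given loglikelihood sooner. Some exceptions are to be expected, because matrix powers do not preserve the semidefinite order (Löwner, 1934); Furuta (1998) bounds this failure in terms of extreme eigenvalues. For Markov chains, apparently helpful modifications can delay mixing (Holroyd, 2011; Hermon & Peres, 2018), although ordering reversible transition operators does order discounted sums of autocovariances (Tierney, 1998).

We show that the delay caused by parameter expansion can be exponential, and we determine its exact extent for the linearised algorithms. The discounted-sum inequality is our point of departure and is not new. Our contributions are the exact worst case for each given problem, the sharp comparison of iteration counts, a converse showing that no further relation holds, and the global results for two of the original PX-EM algorithms. All are consistent with the dominance theorem, which concerns the slowest direction of each algorithm. The delay arises because an expansion can move error out of a direction in which EM is fast and into one in which both algorithms are slow.

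Section 2 exhibits the effect for the $t$ distribution. Section 3 develops the general theory. Section 4 treats probit regression and data augmentation, and § 5 discusses the scope of the results. Throughout, $\ell$ is the observed-data loglikelihood and $\Delta(\theta)=\ell(\theta_{\rm MLE})-\ell(\theta)$ is called the deficit. The letters $c$ and $C$ denote positive absolute constants whose values may change.

## 2. EXAMPLE: THE $t$ DISTRIBUTION

Consider the univariate $t$ distribution with one degree of freedom, centre $\mu$ and squared scale $\psi$. One iteration of EM from $(\mu,\psi)$ is as follows.

E *step.* Compute $\tau_i=2\psi/\{\psi+(Y_i-\mu)^2\}$.

M *step.* Set $\mu^+=\sum\tau_iY_i/\sum\tau_i$ and $\psi^+=\sum\tau_i(Y_i-\mu^+)^2/N$.

The PX-EM algorithm, which is that of Kent, Tyler & Vardi (1994), uses the divisor $\sum\tau_i$ in place of $N$.

Let $N$ be a multiple of 4, let $h=\delta^2=48/N$, and let each of the four values
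$$1\pm\delta,\qquad -1\pm3\delta$$
be observed $N/4$ times. Start both algorithms at $(\mu,\psi)=(1/4,3/8)$. The two iteration maps and $4\ell/N$ are smooth functions of $(\mu,\psi,h)$ for $\psi>0$, so the remainders below are uniform on compact sets.

We first find the deficit. Put $s=\mu^2+\psi$ and $g(y)=-\log\{\psi+(y-\mu)^2\}$. Up to an additive constant,
$$\frac{4\ell}{N}=-2\log\Big\{1+\frac{(1-s)^2}{4\psi}\Big\}+h\{g''(1)+9g''(-1)\}+O(h^2).$$
On the curve $s=1$ the coefficient of $h$ equals
$$f(\mu)=10-\frac1{1-\mu}-\frac9{1+\mu},$$
which is strictly concave with maximum $f(1/2)=2$. Take a small fixed rectangle in the coordinates $(\mu,s)$, centred at $(1/2,1)$. On it,
$$4\ell/N\le-c(1-s)^2+hf(\mu)+O(h^2),$$
while the value at the centre is $2h+O(h^2)$. For small $h$ there is therefore an interior local maximum with value $2h+O(h^2)$. It is the global maximum, because the Cauchy location-scale likelihood has a unique stationary point, its maximum, when no value accounts for half or more of the observations (Copas, 1975). Consequently, at points with $s=1+O(h)$,
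$$\Delta(\mu,\psi)=12\{2-f(\mu)\}+O(1/N).\tag{1}$$

At $h=0$, direct calculation gives
$$\text{EM:}\quad(\mu^+,\psi^+)=\frac{2}{1+s}(\mu,\psi);\qquad\qquad\text{PX-EM:}\quad\mu^+=\frac{2\mu}{1+s},\quad s^+=1.\tag{2}$$
Thus EM preserves $\psi/\mu$, and it satisfies
$$|1-s^+|=\frac{|1-s|\,|1+\psi-\mu^2|}{(1+s)^2}\le\frac{|1-s|}{1+s}.$$
Now let $h>0$. On the compact set where $|1-s|\le3/5$ and $1\le\psi/\mu\le2$, an EM iteration changes $\psi/\mu$ by $O(h)$ and gives $|1-s^+|\le\frac57|1-s|+O(h)$. Initially $s=7/16$ and $\psi/\mu=3/2$. After $O(\log N)$ iterations we therefore have $s=1+O(h)$ and $\psi/\mu=3/2+O(h\log N)$. Hence $\mu=1/2+O(h\log N)$, and the deficit (1) is $O(1/N)$.

By (2), the first PX-EM iteration leads to $s=1+O(h)$ and $\mu=8/23+O(h)$. Each later iteration returns $s=1+O(h)$ and changes $\mu$ by $O(h)$. Thus $0.3\le\mu\le0.4$ for $cN$ iterations, during which (1) is at least $8/7-O(1/N)$. Since both algorithms are monotone, we have proved the following.

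**THEOREM 1.** *For the above samples and starting value, and all sufficiently large $N$, the deficit of EM is at most $C/N$ at every iteration $t\ge C\log N$, whereas the deficit of PX-EM exceeds $1$ at every iteration $t\le cN$.*

## 3. BASIC THEORY OF THE COMPARISON

### 3·1. *Notation and background*

We use the setting of Liu et al. (1998, § 3·3). The expanded model is parameterised by $(\theta,\alpha)$, where $\theta$ is the reduced parameter. At the interior maximum $\theta_{\rm MLE}$, let $i_{\rm obs}$ and $i_{\rm com}$ be the observed-data and complete-data information matrices of the parent. Let $I_{\rm com}$ be the expanded complete-data information, and let $V_{\theta\theta}$ be the $\theta$ block of its inverse.

We call a problem regular when the usual rate theory applies: these matrices are positive definite, the missing information is nonnegative definite, and the M steps select the maximiser near the fixed point and are differentiable there. Choose affine coordinates in which $\theta_{\rm MLE}=0$ and $i_{\rm obs}=I$. The matrix rates of EM and PX-EM are then the symmetric matrices
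$$A=I-i_{\rm com}^{-1},\qquad B=I-V_{\theta\theta}.$$
The quadratic form of $V_{\theta\theta}^{-1}$ is the minimum over $\alpha$ of that of $I_{\rm com}$. Hence $I\le V_{\theta\theta}^{-1}\le i_{\rm com}$, that is
$$0\le B\le A<I.\tag{3}$$
Let $r$ be the largest eigenvalue of $A$, the global rate of EM. We exclude the trivial case $r=0$.

For a unit vector $v$, put
$$m_k=v'A^kv,\qquad m_k^{\rm X}=v'B^kv.$$
Start both algorithms at $\rho v$. As $\rho\to0$, the relative deficit $\Delta(\theta^{(t)})/\Delta(\theta^{(0)})$ tends to $m_{2t}$ for EM and to $m^{\rm X}_{2t}$ for PX-EM. The odd terms describe half-steps: $m_{2t}-m_{2t+1}$ is the limiting relative increase of the expected complete-data loglikelihood in the next M step. We call $(m_k)$ and $(m_k^{\rm X})$ the convergence curves. In normal linear models with known variances they are exact for every $\rho$.

For real $w<1/r$, define
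$$G(w)=v'A(I-wA)^{-1}v,$$
which equals $\sum_{j\ge1}w^{j-1}m_j$ when $|w|<1/r$. Define $G_{\rm X}$ from $B$ in the same way. For $w\ne0$ we have $A(I-wA)^{-1}=\{(I-wA)^{-1}-I\}/w$, and inversion reverses the order of positive definite matrices. Thus (3) gives
$$G_{\rm X}(w)\le G(w)\qquad(w<1/r).\tag{4}$$
For $0<w<1$ this is the analogue of the discounted comparison used by Tierney (1998).

### 3·2. *Two constructions of expansions*

The first construction shows that every pair satisfying (3) occurs. Choose matrices with
$$C_1'C_1=(I-B)^{-1}-I,\qquad C_2'C_2=(I-A)^{-1}-(I-B)^{-1},$$
where $C_2$ has $\operatorname{rank}(A-B)$ rows. Let $Y_{\rm obs}$, $Z_1$ and $Z_2$ be independent, with $Z_1$ and $Z_2$ missing.

Model X.1:
$$Y_{\rm obs}\sim N(\theta,I),\qquad Z_1\sim N(C_1\theta,I),\qquad Z_2\sim N(C_2\theta+\alpha,I).$$

The parent has $\alpha=0$. Here $i_{\rm com}=(I-A)^{-1}$ and $V_{\theta\theta}^{-1}=I+C_1'C_1=(I-B)^{-1}$, as required.

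The second construction expands any given regular parent by a scalar $\alpha$, without changing its complete data. Fix a vector $z$ with $Az\ne0$.

Model X.2:
$$p_{\rm X}(y_{\rm com}\mid\theta,\alpha)=p(y_{\rm obs}\mid\theta)\,p(y_{\rm com}\mid y_{\rm obs},\theta+\alpha z).$$

This is defined whenever $\theta$ and $\theta+\alpha z$ belong to the parameter space. It preserves the observed-data model and reduces to the parent at $\alpha=0$. With $J=i_{\rm com}-I$, the quadratic form of $I_{\rm com}$ is $\|\theta\|^2+(\theta+\alpha z)'J(\theta+\alpha z)$, which is positive definite. It follows that
$$V_{\theta\theta}^{-1}=I+J-Jzz'J/(z'Jz).$$
Hence $Bz=0$, and $A-B$ is nonnegative definite of rank one. These two facts force
$$B=A-\frac{Azz'A}{z'Az}.\tag{5}$$

### 3·3. *The worst expansion at a given iteration*

Fix the parent, the direction $v$ and an integer $k\ge2$. We maximise $m_k^{\rm X}$ over all regular expansions. Write $c_k=(k-1)^{k-1}/k^k$.

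For $0<w<1/r$, the maximum of $y^{k-1}(1-wy)$ over $y\ge0$ is $c_kw^{1-k}$. Applying this to the eigenvalues of $B$, and then using (4), gives
$$m_k^{\rm X}\le c_kw^{1-k}G_{\rm X}(w)\le c_kw^{1-k}G(w).\tag{6}$$
We show that the best of these bounds is attained. If $Av=0$, all of them vanish. Suppose then that $Av\ne0$, so that $w^{1-k}G(w)\to\infty$ as $w\downarrow0$. We find a minimising $w\in(0,1/r]$ and vectors $q$ and $u=Aq$ such that
$$v=q-wu,\qquad v'u=G(w),\qquad w\|u\|^2=(k-1)G(w).\tag{7}$$

If the infimum is attained at some $w<1/r$, take $q=(I-wA)^{-1}v$. The first two equations are immediate. Since $\|u\|^2=dG/dw$, the third is the condition for a stationary point.

Otherwise the infimum is approached as $w\uparrow1/r$. Then $G$ stays bounded, so $v$ is orthogonal to the top eigenspace of $A$, and $G$ extends smoothly through $w=1/r$. At this $w$, let $q_0$ be the solution of $(I-wA)q_0=v$ that is orthogonal to the top eigenspace. The derivative of $w^{1-k}G(w)$ is nonpositive at the endpoint, which means that $w\|Aq_0\|^2\le(k-1)G(w)$. Adding a multiple of a top eigenvector to $q_0$ preserves the first two equations in (7) and raises $\|u\|$ continuously to any larger value. A suitable multiple gives the third. This is the device used in the 'hard case' of trust-region problems (Moré & Sorensen, 1983).

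From (7), $q'u=kG(w)$. Put
$$y=\frac{\|u\|^2}{q'u}=\frac{k-1}{kw},\qquad z=u-yq.$$
Then $q'Az=u'z=0$, so $z'Az=z'Au$. Also $Az=Au-yu$. If $Az\ne0$, use Model X.2 with this $z$; by (5), $Bu=Au-Az=yu$. If $Az=0$, use the parent itself, for which again $Bu=yu$. Since $B\ge0$, in either case
$$m_k^{\rm X}\ge y^k\frac{(v'u)^2}{\|u\|^2}=y^k\frac{wG(w)}{k-1}=c_kw^{1-k}G(w).$$
Together with (6), this proves our main result.

**THEOREM 2.** *For every regular parent with global rate $r>0$, every starting direction and every $k\ge2$,*
$$\max m_k^{\rm X}=\frac{(k-1)^{k-1}}{k^k}\ \inf_{0<w<1/r}\ \sum_{j=1}^\infty w^{j-k}m_j.\tag{8}$$
*The maximum is over all regular expansions, with any number of auxiliary parameters. It is attained either by the parent or by Model X.2, which has one.*

Thus the worst case depends only on the parent's own convergence curve and on $r$. For example, suppose that $v$ is an eigenvector of $A$ with eigenvalue $x\in(0,r)$, so that $m_k=x^k$. Then (8) becomes
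$$\max m_k^{\rm X}=\begin{cases}x^k&\text{if }k\le r/(r-x),\\[2pt] c_k\,r^k\,x/(r-x)&\text{otherwise.}\end{cases}$$
No expansion falls behind up to half-step $r/(r-x)$, and at every later half-step some expansion does. Since $c_k\sim1/(ek)$, the envelope decays only like $1/k$ over a long range when $r$ is close to 1.

### 3·4. *Number of iterations*

Let $T(\varepsilon)=\min\{t:m_{2t}\le\varepsilon\}$, and define $T_{\rm X}(\varepsilon)$ similarly. Fix $0<\beta<1$. We find the largest value of $T_{\rm X}(\varepsilon)/T(\beta\varepsilon)$ as $\varepsilon\to0$. Write $\delta=\beta\varepsilon$, $L=\log(1/\delta)$ and
$$\kappa=\kappa(\beta)=\max_{\zeta>0}\,(e^{1-\zeta}-\beta/\zeta)\ge1-\beta.$$
By definition,
$$e^{\zeta-1}(\beta/\zeta+\kappa)\ge1\qquad(\zeta>0),\tag{9}$$
with equality at the maximiser $\zeta_*$. Fix also $0<\gamma<1$. The $o(1)$ terms below are uniform over problems.

For the upper bound, let $n=2T(\delta)$. Let $\mu$ be the spectral measure of $v$ under $A$, that is the probability measure on $[0,1]$ with moments $m_k$. Put $x=e^{-s}$ and $s_0=(L-\log L)/n$. For $0<w<1$,
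$$\frac{x}{1-wx}\le\frac1{s+1-w}.$$
The right-hand side is at most $1/s_0$ when $s\ge s_0$. On $[0,s_0]$, the convex function $e^{ns}/(s+1-w)$ is bounded by the sum of its endpoint values, and hence by $1/(1-w)+1/(\delta Ls_0)$. Since $\int e^{-ns}\,d\mu\le\delta$,
$$G(w)\le\frac{\delta}{1-w}+\frac{1+1/L}{s_0}=\frac{\delta}{1-w}+\{1+o(1)\}\frac nL.$$
Take $k=2\lceil(1+\gamma)n/(2\kappa\varepsilon L)\rceil$ and $w=1-\zeta_*/k$ in (6). Then $k\to\infty$ and, for small $\varepsilon$,
$$m_k^{\rm X}\le\{1+o(1)\}\,\varepsilon\,e^{\zeta_*-1}\Big(\frac\beta{\zeta_*}+\frac\kappa{1+\gamma}\Big)<\varepsilon.$$
Hence $T_{\rm X}(\varepsilon)/T(\delta)\le1+(1+\gamma)/(\kappa\varepsilon L)$.

For the lower bound, take an even $n\ge L^2$ and $k=2\lfloor(1-\gamma)n/(2\kappa\varepsilon L)\rfloor$. Let $A=\operatorname{diag}(r,x)$ and $v=(v_1,v_2)'$, where
$$r=1-k^{-2},\qquad x=\exp\{-(L+\log L)/n\},\qquad v_1^2=\delta(1-1/L),\qquad v_2^2=1-v_1^2.$$
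Then $m_n\le\delta$, so $T(\delta)\le n/2$. For $0<w<1/r$, put $\zeta=k(1-wr)$. Uniformly in $w$,
$$c_kw^{1-k}G(w)\ge\{1-o(1)\}\,e^{\zeta(1-1/k)-1}\Big\{\frac{\beta\varepsilon}{\zeta}+\frac1{k(1-wx)}\Big\}.$$
When $\zeta$ exceeds a constant $\zeta_0$ depending only on $\beta$, the first term alone contributes more than $2\varepsilon$. When $\zeta\le\zeta_0$, we have $1-wx\le1-x+\zeta_0/k=\{1+o(1)\}L/n$. By (9), the right-hand side is then at least
$$\{1-o(1)\}\,\varepsilon\,e^{\zeta-1}\Big(\frac\beta\zeta+\frac\kappa{1-\gamma}\Big)\ge\{1-o(1)\}\,\varepsilon\,(1+\kappa\gamma/e).$$
For small $\varepsilon$, Theorem 2 therefore supplies an expansion with $m_k^{\rm X}>\varepsilon$, that is with $T_{\rm X}(\varepsilon)>k/2$. Letting $\gamma\downarrow0$ gives Theorem 3.

**THEOREM 3.** *For fixed $0<\beta<1$, as $\varepsilon\to0$,*
$$\sup\frac{T_{\rm X}(\varepsilon)}{T(\beta\varepsilon)}\sim\frac1{\kappa(\beta)\,\varepsilon\log(1/\varepsilon)},\tag{10}$$
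*where the supremum is over the convergence curves of all regular parents, expansions and starting directions. The same holds if the supremum is restricted to normal linear models with two parameters and one auxiliary parameter.*

The last assertion follows by realising the extremal pair $(A,B)$ in Model X.1. Since $\kappa(\beta)\to0$ as $\beta\to1$, a bound of this order requires the two tolerances to differ.

### 3·5. *All attainable pairs of convergence curves*

One might hope for some other form of dominance, not implied by (4). We now show that there is none. The last part of the argument follows the pattern by which Dubra, Maccheroni & Ok (2004) represent incomplete preference orders. What makes it applicable is that the relation between a parent and its expansion is transitive at the level of convergence curves, even when the curves come from unrelated models.

For finite measures on $[0,1]$, write $\mu\succeq\nu$ if there are self-adjoint operators $0\le B\le A\le I$ on a real Hilbert space, and a vector whose spectral measures under $A$ and $B$ are $\mu$ and $\nu$ respectively. This relation has four properties.

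(a) *It is reflexive, and is preserved by sums and positive multiples.* For reflexivity, let $A=B$ be the operator $D$ of multiplication by $x$ on $L^2(\mu)$, and take the vector 1. For the rest, form direct sums and rescale the vector.

(b) *It is transitive.* Let $(A_1,B_1)$ realise $\mu\succeq\nu$, and let $(A_2,B_2)$ realise $\nu\succeq\xi$. By the spectral theorem, the two spaces can be written as $L^2(\nu)\oplus K_1$ and $L^2(\nu)\oplus K_2$, in such a way that both vectors equal $1\in L^2(\nu)$, with $B_1=D\oplus D_1$ and $A_2=D\oplus D_2$. On $L^2(\nu)\oplus K_1\oplus K_2$, with each operator acting on its own summands,
$$A_1\oplus D_2\ \ge\ D\oplus D_1\oplus D_2\ \ge\ B_2\oplus D_1.$$
The outer operators realise $\mu\succeq\xi$.

(c) *It is preserved by weak limits.* Let $(A_n,B_n,v_n)$ realise $\mu_n\succeq\nu_n$, where $\mu_n\to\mu$ and $\nu_n\to\nu$. Along a diagonal subsequence, the limit
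$$\langle P,Q\rangle=\lim_n\langle P(A_n,B_n)v_n,\,Q(A_n,B_n)v_n\rangle$$
exists for all polynomials $P,Q$ in two noncommuting symbols. Factor out the null vectors and complete. Left multiplication by the two symbols defines self-adjoint contractions with $0\le B\le A\le I$. The spectral measures of the polynomial 1 have the moments of $\mu$ and $\nu$, and so equal them.

(d) *If $\mu+\xi\succeq\nu+\xi$, then $\mu\succeq\nu$.* By (a), for $0\le j<n$,
$$(n-j)\mu+j\nu+\xi\ \succeq\ (n-j-1)\mu+(j+1)\nu+\xi.$$
By (b) and (a), $\mu+\xi/n\succeq\nu+\xi/n$. Now apply (c).

Let $\mathcal C=\{\mu-\nu:\mu\succeq\nu\}$, a convex cone of signed measures. By (a) and (d), a signed measure $\sigma$ lies in $\mathcal C$ if and only if its positive and negative parts satisfy $\sigma^+\succeq\sigma^-$. In that case $\mu\succeq\nu$ for every representation $\sigma=\mu-\nu$.

Suppose that a bounded sequence $\sigma_n\in\mathcal C$ converges weakly. Along a subsequence both $\sigma_n^+$ and $\sigma_n^-$ converge, so the limit lies in $\mathcal C$ by (c). Norm balls in the dual of $C[0,1]$ are weak-star metrisable, so $\mathcal C$ meets every closed ball in a weak-star closed set. By the Krein–Šmulian theorem, a convex set with this property is weak-star closed.

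Now let $\mu$ and $\nu$ be probability measures satisfying
$$\int\frac{x}{1-wx}\,d\nu\le\int\frac{x}{1-wx}\,d\mu\qquad(-\infty<w<1).\tag{11}$$
If $\mu-\nu\notin\mathcal C$, separation gives a continuous function $H$ with $\int H\,d\sigma\ge0$ on $\mathcal C$ and $\int H\,d(\mu-\nu)<0$. The first property says that $H(B)\le H(A)$ whenever $0\le B\le A\le I$. Hermitian matrices can be represented by real symmetric matrices of twice the order, so $H$ is operator monotone.

Löwner's theorem (Bhatia, 1997, Corollary V.4.5) states that an operator monotone function on $(-1,1)$ is a constant plus a nonnegative mixture of the functions $y/(1-\lambda y)$, $|\lambda|\le1$. Apply it to $H$ in the variable $y=2x-1$, and replace $y$ by $\rho y$ with $\rho\uparrow1$. This exhibits $H$ as a uniform limit on $[0,1]$ of such mixtures with $|\lambda|\le\rho<1$. Moreover
$$\frac{y}{1-\lambda y}=-\frac1{1+\lambda}+\frac{2}{(1+\lambda)^2}\,\frac{x}{1-wx},\qquad w=\frac{2\lambda}{1+\lambda}<1.$$
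Thus (11) gives $\int H\,d(\mu-\nu)\ge0$, a contradiction. Hence $\mu\succeq\nu$.

Finally, let $(A,B,v)$ realise $\mu\succeq\nu$, and compress both operators to the finite-dimensional span of $\{A^jv,B^jv:0\le j\le K\}$. Compression preserves their order and the moments up to order $K$. Multiplying both compressions by $\rho<1$ gives a pair satisfying (3), which Model X.1 realises. This proves that (i) implies (ii) in the next theorem. The reverse implication follows from (4) by letting $K\to\infty$ and $\rho\to1$, because convergence of moments on $[0,1]$ implies weak convergence.

**THEOREM 4.** *For probability measures $\mu$ and $\nu$ on $[0,1]$, the following are equivalent.*

(i) *Inequality* (11) *holds.*

(ii) *For every $K$ and every $0<\rho<1$, there are a normal linear model, an expansion and a starting value such that*
$$m_k=\rho^k\int x^k\,d\mu,\qquad m_k^{\rm X}=\rho^k\int x^k\,d\nu\qquad(k=0,\ldots,K).$$

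Every convergence curve is a moment sequence on $[0,1]$. Theorem 4 therefore identifies the closure, under termwise convergence, of the set of all pairs of curves produced by a regular EM algorithm and its expansions.

## 4. MORE EXAMPLES

### 4·1. *Probit regression*

For probit regression we obtain upper and lower bounds without linearisation. We use the expansion and the starting value $\theta=0$ of Liu et al. (1998, § 4·3).

Model X:
$$Y_i=1(Z_i\ge0),\qquad Z_i\sim N(X_i'\theta_*,\alpha^2),\qquad\theta=\theta_*/\alpha.$$

The parent has $\alpha=1$, and the design has full column rank. Put $x_i=(2Y_i-1)X_i$ and $\eta_i=x_i'\theta$, so that $\ell=\sum\log\Phi(\eta_i)$. Let $\lambda=\phi/\Phi$, and recall that $-1<d\lambda/d\eta<0$. Let $g$ be the orthogonal projection of the vector $\{\lambda(\eta_i)\}$ on the space of possible vectors $\eta$.

Given the data, $(2Y_i-1)Z_i-\eta_i$ has mean $\lambda(\eta_i)$ and second moment $1-\eta_i\lambda(\eta_i)$. We use these exact moments; the second-moment formula printed by Liu et al. appears to omit a term $-\lambda(\eta_i)^2$. The updates are as follows.

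M *step.* Replace $\eta$ by $\eta+g$.

PX-M *step.* Replace $\eta$ by $(\eta+g)/\alpha$, where $\alpha^2=1-g'(\eta+g)/N$.

The increases in the expected complete-data loglikelihood are, respectively, $\|g\|^2/2$ and
$$\Gamma=\tfrac12\|g\|^2+\tfrac12N(\alpha^2-1-\log\alpha^2).$$
The increases in $\ell$ are at least as large, and from $\theta=0$ they total at most $N\log2$.

*Upper bound.* Let $\eta^*$ be the $T$th EM iterate, $T\ge1$. By the Cauchy–Schwarz inequality, $\|\eta^*\|^2\le2TN\log2$. At a PX-EM iterate $\eta$, put $s=\max(\alpha^2-1,0)$. The bound $\Gamma\le N\log2$ gives $\|g\|^2\le2N\log2$ and $s\le3$. Hence $s-\log(1+s)\ge s^2/8$, and $\Gamma\ge\|g\|^2/2+Ns^2/16$. By concavity and the Cauchy–Schwarz inequality,
$$\begin{aligned}\ell(\eta^*)-\ell(\eta)&\le g'(\eta^*-\eta)=g'\eta^*+\|g\|^2+N(\alpha^2-1)\\&\le\Gamma^{1/2}\{2(\|\eta^*\|+\|g\|)^2+16N\}^{1/2}\le(28TN\,\Gamma)^{1/2}.\end{aligned}$$
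Let $d_t$ be the left-hand side at iteration $t$. While it is positive, $d_{t+1}\le d_t-d_t^2/(28TN)$, so $1/d_t$ increases by at least $1/(28TN)$ per iteration. Therefore
$$d_t\le28TN/t.\tag{12}$$

*Lower bound.* Let $M$ be a large even integer and let $n=38M^2$. Consider $n+5$ observations with the following signed covariates.

| $x_i'$ | $(1,0)$ | $(-1,0)$ | $(2M,1)$ | $(M,-1)$ | $(5M,-1)$ |
|---|---|---|---|---|---|
| Frequency | $3n/4$ | $n/4$ | 3 | 1 | 1 |

No nonzero $\theta$ has $x_i'\theta\ge0$ for all $i$, so $\theta_{\rm MLE}$ exists and is unique. Also $\sum x_ix_i'=\operatorname{diag}(2n,5)$. With $\theta=(a,b)'$ we have $\ell=nf(a)+h(a,b)$, where
$$f(a)=\tfrac34\log\Phi(a)+\tfrac14\log\Phi(-a),$$
$$h(a,b)=3\log\Phi(2Ma+b)+\log\Phi(Ma-b)+\log\Phi(5Ma-b).$$
The maximiser of $f$ is $\hat a=\Phi^{-1}(3/4)=0.674\ldots$. With subscripts $a,b$ denoting derivatives, the EM update and the PX-EM scale are
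$$a^+=a+\frac{f_a}2+\frac{h_a}{2n},\qquad b^+=b+\frac{h_b}5,\qquad\alpha^2=1-\frac{a^+(nf_a+h_a)+b^+h_b}{n+5}.$$

Write $(a_t,b_t)$ for the iterates of either algorithm, and let $\lambda_0=(2/\pi)^{1/2}$. As $M\to\infty$, the first EM iterate tends to $(\lambda_0/4,\lambda_0/5)$, and the first PX-EM iterate tends to this vector multiplied by $\{1-1/(4\pi)\}^{-1/2}$. Thus PX-EM acquires a larger value of $b$. We show that it takes a long time to lose it.

Suppose that $0.1\le a_t\le0.7$ and that $b_t$ is bounded. For large $M$, the smallest linear predictor among the last five observations is $Ma_t-b_t$. With $\tau_t=\lambda(Ma_t-b_t)$, we have $h_a=O(M\tau_t)$ and $h_b=O(\tau_t)$. Put $\bar a=a_t+f_a/2$ and $y_t=\chi\bar af_a$, where $\chi=0$ for EM and $\chi=n/(n+5)$ for PX-EM. The divisor applied to $(a^+,b^+)$ is then $(1-y_t)^{1/2}+O(\tau_t)$.

Now $f_a$ is $\hat a-a_t$ multiplied by a number in $[c,1]$. Hence $\bar a$ lies between $a_t$ and $\hat a$, and $|y_t|\le0.7|\hat a-a_t|<1/2$. Consequently $(1-y_t)^{-1/2}=1+\omega_ty_t$ with $0\le\omega_t\le1$, and
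$$\bar a(1+\omega_ty_t)=a_t+(\tfrac12+\omega_t\chi\bar a^2)f_a,\qquad\tfrac12\le\tfrac12+\omega_t\chi\bar a^2<1.$$
For an absolute constant $c_0>0$, it follows that
$$a_{t+1}-\hat a=q_t(a_t-\hat a)+O(\tau_t),\quad0\le q_t\le1-c_0;\qquad b_{t+1}=(1+\omega_ty_t)b_t+O(\tau_t).\tag{13}$$

Choose an even $t_0=O(M^2)$ with $(1-c_0)^{t_0/2}\le e^{-M^2}$, and put $\tau_*=\exp(-M^2/300)$. While $0.1\le a_t\le0.7$ and $0<b_t\le e^{1/c_0}$, we have $\tau_t\le\tau_*$. Since $a_1<\hat a$, (13) gives
$$-(1-c_0)^{t-1}(\hat a-a_1)-O(\tau_*)\le a_t-\hat a\le O(\tau_*).$$
Up to time $t_0$ we therefore have $\sum|y_t|\le1/c_0+o(1)$ and $y_t\ge-O(\tau_*)$, whence
$$b_1-o(1)\le b_t\le b_1e^{1/c_0}+o(1).$$
As $0.15<b_1<0.17$ and $a_1>0.19$, induction shows that the assumed bounds on $(a_t,b_t)$ hold throughout $1\le t\le t_0$. For EM, $y_t=0$ and $b_{t_0}=\lambda_0/5+o(1)$.

For either algorithm, put $u=M\hat a-b_{t_0}$. For $t_0/2\le t\le t_0$ we have $a_t-\hat a=O(\tau_*)$ and $b_t-b_{t_0}=O(M^2\tau_*)$, so that
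$$|Ma_t-b_t-u|\le1/M.\tag{14}$$
Whenever (14) holds, the normal tail estimate shows that $\tau_t$ is of exact order $\phi(u)$ and that $-h(a_t,b_t)$ is of exact order $\phi(u)/M$. Applying (13) again, from $t_0/2$ to $t_0$, gives $a_{t_0}-\hat a=O\{\phi(u)\}$.

After time $t_0$, as long as $|a_t-\hat a|\le1/(2M^2)$ and $|b_t-b_{t_0}|\le1/(2M)$, inequality (14) holds. Then (13) gives
$$a_{t+1}-\hat a=O\{\phi(u)\},\qquad b_{t+1}-b_t=O\{\phi(u)\}.$$
Thus (14) persists for at least $c/\{M\phi(u)\}$ further iterations.

Let $u_{\rm O}$ and $u_{\rm X}$ be the values of $u$ for EM and PX-EM. We have shown that $u_{\rm X}+c\le u_{\rm O}\le M\hat a$, and both values are $M\hat a+O(1)$. Hence $\phi(u_{\rm O})$ and $\phi(M\hat a)$ are $o\{\phi(u_{\rm X})\}$. Furthermore,
$$nf(\hat a)+h(\hat a,0)\le\max\ell\le nf(\hat a),\qquad h(\hat a,0)=O\{\phi(M\hat a)/M\}.$$
The deficit of EM at time $t_0$ is therefore at most
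$$O\{n\phi(u_{\rm O})^2+\phi(u_{\rm O})/M\}=o\{\phi(u_{\rm X})/M\}.$$
The deficit of PX-EM is at least $c\phi(u_{\rm X})/M$ while (14) persists and, by monotonicity, at all earlier times.

Finally, replicate the sample $\lceil CM/\phi(u_{\rm X})\rceil$ times, with $C$ large enough to make the last bound at least 2. Replication multiplies the deficits and leaves the iterates unchanged. The sample size $N$ is of exact order $M^3/\phi(u_{\rm X})$, and $\log N$ is of exact order $M^2$. Thus $t_0=O(\log N)$, and $1/\{M\phi(u_{\rm X})\}$ is of exact order $N/\log^2N$. With (12), we have Theorem 5.

**THEOREM 5.** *Start EM and PX-EM for probit regression at $\theta=0$.*

(i) *For every sample of size $N$ with a design of full column rank, and all $T,t\ge1$,*
$$\ell(\theta_{\rm X}^{(t)})\ge\ell(\theta_{\rm EM}^{(T)})-28NT/t.$$

(ii) *There are samples with two covariates, a finite maximum likelihood estimate and $N\to\infty$, for which the deficit of EM is $o(1)$ after $O(\log N)$ iterations, whereas that of PX-EM is at least $2$ for all $t\le cN/\log^2N$.*

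By (i), PX-EM comes within one unit of any EM iterate in at most $28N$ times as many iterations. By (ii), this factor cannot be reduced to $o(N/\log^3N)$.

### 4·2. *Data augmentation*

For data augmentation samplers, the upper bounds of § 3 need no local approximation. Let $P$ map a centred, square-integrable function of $\theta$ to its posterior conditional expectation given the missing data. The transition operator of the parent sampler is $A=P^*P$.

Consider expanded samplers with operator $B=P^*RP$, where $R$ is a nonnegative definite Markov operator that is reversible for the posterior distribution of the missing data. The Haar version of parameter-expanded data augmentation has this form, with $R$ a projection (Hobert & Marchev, 2008). Then $0\le B\le A\le I$.

Suppose that the initial density relative to the posterior is $1+\rho v$, where $v$ is centred and has unit norm. After $t$ iterations, the $\chi^2$ divergences of the two samplers from the posterior are exactly $\rho^2m_{2t}$ and $\rho^2m_{2t}^{\rm X}$. The proofs of (6) and of the upper bound in § 3·4 use only the operator order and the spectral theorem. They therefore apply with $r=\|A\|\le1$.

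For sharpness, give $\theta$ and $\alpha$ flat priors in Model X.1 and take $Y_{\rm obs}=0$. The Haar step redraws $Z_2$ given $Z_1$. The two samplers are normal autoregressions with coefficient matrices $A$ and $B$ and stationary distribution $N(0,I)$. From the initial distribution $N(\rho v,I)$, the relative divergence of the parent is
$$\{\exp(\rho^2m_{2t})-1\}/\{\exp(\rho^2)-1\}.$$
This is at most $m_{2t}$ and tends to $m_{2t}$ as $\rho\to0$; the same holds for the expanded sampler with $m_{2t}^{\rm X}$. The lower bound of § 3·4 thus carries over, and we obtain the following.

**THEOREM 6.** *For the above class of samplers, let $T(\varepsilon)$ and $T_{\rm X}(\varepsilon)$ be the numbers of iterations needed to reduce a finite, nonzero initial $\chi^2$ divergence by the factor $\varepsilon$, from a common initial distribution. Then* (10) *holds, with the supremum taken over all cases in which $T(\beta\varepsilon)$ is finite.*

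## 5. DISCUSSION

Near a regular maximum, the dominance of PX-EM extends from the global rate to the generating-function inequality (4). Theorem 4 shows that, as a relation between the two convergence curves, it extends no further. The gap between this inequality and dominance at each iteration is wide enough to turn a logarithmic number of iterations into a linear one, and Theorems 1 and 5 show that this happens with expansions in ordinary use. A larger expansion stands in the relation (3) to a smaller one that it contains, so the bounds also apply when further auxiliary parameters are added.

These are worst-case results. In our examples EM has a slow direction too, but it leaves little error in that direction from the given start. If instead $v$ is uniformly distributed on the unit sphere in $d$ dimensions, then
$$E(m_k^{\rm X})=\operatorname{tr}(B^k)/d\le\operatorname{tr}(A^k)/d=E(m_k),$$
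because (3) orders the eigenvalues. Every regular expansion is therefore beneficial on average, at every iteration, when the initial error is small and isotropic in the observed-information metric.

Theorems 2–4 concern the linearised iterations. The extremal expansion in Theorem 2 depends on the starting direction and on the iteration, and outside normal linear models its M step need not have a closed form. Our only upper bound for a nonlinear PX-EM iteration is Theorem 5(i), where a factor $\log^3N$ separates it from the example. We do not know whether the $t$ distribution admits a global bound matching Theorem 1.

## REFERENCES

BHATIA, R. (1997). *Matrix Analysis.* New York: Springer.

COPAS, J. B. (1975). On the unimodality of the likelihood for the Cauchy distribution. *Biometrika* **62**, 701–4.

DEMPSTER, A. P., LAIRD, N. M. & RUBIN, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm (with Discussion). *J. R. Statist. Soc.* B **39**, 1–38.

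DUBRA, J., MACCHERONI, F. & OK, E. A. (2004). Expected utility theory without the completeness axiom. *J. Econ. Theory* **115**, 118–33.

FURUTA, T. (1998). Operator inequalities associated with Hölder–McCarthy and Kantorovich inequalities. *J. Inequal. Appl.* **2**, 137–48.

HERMON, J. & PERES, Y. (2018). On sensitivity of mixing times and cutoff. *Electron. J. Prob.* **23**, paper 25.

HOBERT, J. P. & MARCHEV, D. (2008). A theoretical comparison of the data augmentation, marginal augmentation and PX-DA algorithms. *Ann. Statist.* **36**, 532–54.

HOLROYD, A. E. (2011). Some circumstances where extra updates can delay mixing. *J. Statist. Phys.* **145**, 1649–52.

KENT, J. T., TYLER, D. E. & VARDI, Y. (1994). A curious likelihood identity for the multivariate t distribution. *Commun. Statist.* B **23**, 441–53.

KHARE, K. & HOBERT, J. P. (2011). A spectral analytic comparison of trace-class data augmentation algorithms and their sandwich variants. *Ann. Statist.* **39**, 2585–606.

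KUNSTNER, F., KUMAR, R. & SCHMIDT, M. (2021). Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence for exponential families via mirror descent. In *Proc. 24th Int. Conf. Artif. Intel. Statist.* arXiv:2011.01170.

LEWANDOWSKI, A., LIU, C. & VANDER WIEL, S. (2010). Parameter expansion and efficient inference. *Statist. Sci.* **25**, 533–44.

LIU, C., RUBIN, D. B. & WU, Y. N. (1998). Parameter expansion to accelerate EM: The PX-EM algorithm. *Biometrika* **85**, 755–70.

LIU, J. S. & WU, Y. N. (1999). Parameter expansion for data augmentation. *J. Am. Statist. Assoc.* **94**, 1264–74.

LÖWNER, K. (1934). Über monotone Matrixfunktionen. *Math. Z.* **38**, 177–216.

MORÉ, J. J. & SORENSEN, D. C. (1983). Computing a trust region step. *SIAM J. Sci. Statist. Comp.* **4**, 553–72.

TIERNEY, L. (1998). A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Prob.* **8**, 1–9.

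VAN DYK, D. A. & MENG, X.-L. (2010). Cross-fertilizing strategies for better EM mountain climbing and DA field exploration: A graphical guide book. *Statist. Sci.* **25**, 429–49.
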